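# SYMMETRIC DUALITY IN LEXICOGRAPHIC PROBLEMS OF CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** Eremin's symmetric duality theorem for linear lexicographic problems is extended to problems whose last criterion contains a closed convex function, the other criteria remaining linear. Suppose that this function and its conjugate have polyhedral domains and are Lipschitz on them. Then the primal and dual problems can be scalarized simultaneously and exactly if and only if each is solvable for some value of its parameter, and the weights can be chosen stable under small changes of the data. No other proper closed convex function admits such a stable duality theorem for all linear constraints and criteria. For functions of this class, the valid pairs of weights form a product of two open convex sets, up to a null set. In the linear case they form exactly a product of two open polyhedra.

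**Keywords:** Lexicographic problems, Symmetric duality, Exact scalarization, Conjugate functions.

## 1. INTRODUCTION

A lexicographic problem (*lex*-problem) $\operatorname{lexmax}\{[f_k(x),\dots,f_0(x)]\mid x\in M\}$ asks to maximize $f_k$ over $M$, then $f_{k-1}$ over the set of maximizers, and so on down to $f_0$. Its solution set is denoted by Arg, and it is *solvable* if this set is nonempty.

Eremin [1] studied a symmetric pair of linear *lex*-problems in which the weights that scalarize one problem enter the constraints of the other. His Theorem 1 gives one pair of weights that scalarizes both. It assumes two cone conditions and the positivity condition $Br_0>0$ for some $r_0>0$, in the notation below. That paper ends with the expectation that the scheme extends to some nonlinear classes. We determine the class to which it extends stably, when the nonlinearity enters through the last criterion and its domain.

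Much is known about scalarizing a single problem. Sherali [3] characterized the equivalent weights of a linear *lex*-problem. Weights independent of the right-hand side occur in [1], and Sugishita and Carvalho [4, Lemma 6] bound them explicitly. Nonlinear last criteria are the subject of exact regularization [5, 6]. Hajieghrary et al. [7] describe the weights of one convex *lex*-problem by a normal cone. On the dual side, Isermann [8] developed a matrix-valued duality for linear *lex*-problems, and Eremin [2] gave lexicographic duals for improper linear and quadratic programs (we know [2] only from its abstract).

For a nonlinear symmetric pair, the weights needed by each problem generally depend on the weights chosen for the other, and the two requirements may be incompatible. Theorem 1 gives a self-conjugate class of functions for which they are compatible, with a necessary and sufficient condition on the data. In the linear case it removes Eremin's positivity condition. Theorem 2, the principal result, shows that the class cannot be enlarged if stable duality is required for all linear data. Theorem 3 describes the set of valid pairs of weights within this class.

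We use Euclidean norms and the standard facts on conjugates, subdifferentials, relative interiors and recession cones in [9].

## 2. CONDITIONS FOR DUALITY OF CONVEX LEX-PROBLEMS

Let $\varphi$ be a proper closed convex function on $\mathbb R^n\times\mathbb R^m$ and let $A$ be an $m\times n$ matrix. Let $C=[c_1,\dots,c_k]$ and $B=[b_1,\dots,b_l]$, where $k,l\ge1$. For parameters $r\in\mathbb R^l$ and $R\in\mathbb R^k$ put $b(r)=b_0+Br$, $c(R)=c_0+CR$, and

$$p(x;r,R)=(c(R),x)-\varphi(x,\,Ax-b(r)),$$
$$d(u;r,R)=(b(r),u)+\varphi^*(c(R)-A^\top u,\,u).$$

Fenchel's inequality gives $p\le d$. Let $M(r)$ and $M^\otimes(R)$ be the sets on which $p$ and $d$, respectively, are finite. The dual pair of *lex*-problems is

$$L_{lex}(r):\quad \operatorname{lexmax}\{[(c_k,x),\dots,(c_1,x),\,p(x;r,0)]\mid x\in M(r)\},$$
$$L^\otimes_{lex}(R):\quad \operatorname{lexmin}\{[(b_l,u),\dots,(b_1,u),\,d(u;0,R)]\mid u\in M^\otimes(R)\}.$$

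Their scalarizations are

$$L_{scal}(r,R):\ \max_x p(x;r,R),\qquad L^*_{scal}(r,R):\ \min_u d(u;r,R).$$

After its criteria are multiplied by $-1$, the dual has the form of the primal, with function $(u,w)\mapsto\varphi^*(w,u)$, matrix $-A^\top$, costs $-b_j$ and right-hand sides $-c_i$. Dualizing again returns the primal, since $\varphi^{**}=\varphi$. The *linear case*, which is the setting of [1], arises when $\varphi$ is the indicator function of $\{(x,y)\mid x\ge0,\ y\le0\}$.

**Scheme 1**

$$\begin{array}{ccc}L_{lex}(r)&\longrightarrow&L_{scal}(r,R)\\ \otimes\updownarrow&&\updownarrow *\\ L^\otimes_{lex}(R)&\longrightarrow&L^*_{scal}(r,R)\end{array}$$

Following [1], we say that the scheme is *realized* at $(r,R)$ if

$$\operatorname{Arg}L_{lex}=\operatorname{Arg}L_{scal}\ne\emptyset,\quad \operatorname{Arg}L^\otimes_{lex}=\operatorname{Arg}L^*_{scal}\ne\emptyset,\quad \operatorname{opt}L_{scal}=\operatorname{opt}L^*_{scal}.$$

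The realization is *stable* if it persists, at the same $(r,R)$, under every sufficiently small change of $b_0$ and $c_0$ that leaves at least one of the two *lex*-problems solvable.

Denote by $\mathcal E$ the class of proper closed convex functions $f$ such that **each of $f$ and $f^*$ has a polyhedral domain and is Lipschitz on that domain**. It contains all polyhedral convex functions. It also contains every convex Lipschitz function on a polytope, extended by $+\infty$, because the conjugate of such a function is finite and Lipschitz everywhere. The class is closed under conjugation and under sums in separate variables. For example, it contains sums of Huber penalties in separate variables.

The first lemma is a version of the known one-sided results. It combines the test directions used in [4] with the exactness of nonlinear perturbations in [5].

**Lemma 1.** *Let $\varphi$ be Lipschitz on a polyhedral domain. There are $\theta>0$ and $\lambda\ge0$, depending only on $\varphi,A,C$, such that the inequalities*

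$$R_i>\theta\Big(\lambda+|c_0|+\sum_{1\le s<i}R_s|c_s|\Big),\qquad i=1,\dots,k,\tag{1}$$

*imply $\operatorname{Arg}L_{lex}(r)=\operatorname{Arg}L_{scal}(r,R)$ for every right-hand side $b(r)$. Both sets may be empty.*

P r o o f. Write $M(r)=\{x\mid Dx\le h\}$, where only $h$ depends on $b(r)$. Let $\lambda$ be a Lipschitz constant of $x\mapsto\varphi(x,Ax-b)$ on its domain, valid for all $b$. The finitely many cones $\{z\mid \epsilon_j(Dz)_j\ge0\ \text{for all } j\}$, with $\epsilon_j=\pm1$, cover $\mathbb R^n$. Let $G$ be a finite set of unit vectors containing generators of each cone. Choose $\theta>0$ so that $\theta|(c_i,g)|\ge1$ whenever $i\ge1$, $g\in G$ and $(c_i,g)\ne0$.

Write $z\succ0$ if $[(c_k,z),\dots,(c_1,z)]$ is lexicographically positive. If $g\in G$ and $g\succ0$, then (1), applied at the leading nonzero entry, gives $(CR,g)>\lambda+|c_0|$.

Let $x,y\in M(r)$ and $y-x\succ0$. Expand $y-x=\sum t_g g$, with $t_g>0$, in generators of one of the cones, and put $x'=x+\sum_{g\succ0}t_g g$. The last sum is nonempty. Each entry of $Dx'$ lies between the corresponding entries of $Dx$ and $Dy$, so $x'\in M(r)$. In the first $k$ criteria, $x'$ is lexicographically at least as good as $y$. Moreover,

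$$p(x';r,R)-p(x;r,R)\ge\sum_{g\succ0}t_g\big[(CR,g)-\lambda-|c_0|\big]>0.$$

Let $M_1$ be the solution set for the first $k$ criteria. We have shown that every solution of $L_{scal}$ lies in $M_1$. We have also shown that, if $M_1\neq\emptyset$, every feasible point outside $M_1$ has a smaller value of $p$ than some point of $M_1$. On $M_1$ the functions $p(\cdot\,;r,R)$ and $p(\cdot\,;r,0)$ differ by a constant. The assertion follows. ∎

**Lemma 2.** *Let $\varphi$ be Lipschitz on a polyhedral domain. If $\operatorname{opt}L_{scal}$ is finite, then $L^*_{scal}$ is solvable and has the same optimal value.*

P r o o f. Put $c=c(R)$ and $v(b)=\sup_x[(c,x)-\varphi(x,Ax-b)]$. By Hoffman's theorem [10], the distance from a point to a nonempty set $\{x\mid Dx\le h\}$ is at most its constraint violation times a constant depending only on $D$. Hence

$$v(b')\ge v(b'')-K(1+|c|)\,|b'-b''|\tag{2}$$

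for any two consistent right-hand sides $b',b''$, where $K$ depends only on $\varphi$ and $A$. Thus the concave function $v$ is finite and Lipschitz on its domain. It therefore has a finite concave extension to $\mathbb R^m$, and so a supergradient $u$ at $b=b(r)$. For all $x,y$,

$$(c,x)-\varphi(x,y)\le v(Ax-y)\le v(b)+(u,Ax-y-b).$$

Rearranging and taking the supremum over $x,y$ gives $d(u;r,R)\le v(b)$. Since $p\le d$, the proof is complete. ∎

For $\varphi\in\mathcal E$, both lemmas also apply to the dual problem. Let $W_0$ be the set of $R$ satisfying (1). Let $U_0$ be the set of $r$ satisfying the analogous inequalities, with $b_j$ in place of $c_i$ and with the constants of the dual problem. Both are nonempty open convex sets of positive vectors.

**Theorem 1.** *For $\varphi\in\mathcal E$ the following are equivalent:*

*(a) $L_{lex}(r)$ is solvable for some $r$, and $L^\otimes_{lex}(R)$ is solvable for some $R$;*

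*(b) $M(r)\neq\emptyset$ and $M^\otimes(R)\neq\emptyset$ for some $(r,R)\in U_0\times W_0$;*

*(c) Scheme 1 is realized at some $(r,R)$;*

*(d) Scheme 1 is stably realized at every $(r,R)\in U_0\times W_0$.*

P r o o f. If $M(r)$ and $M^\otimes(R)$ are nonempty, both scalar values are finite, because $p\le d$. By Lemma 2 and its dual, both values are attained and they are equal. If also $(r,R)\in U_0\times W_0$, Lemma 1 and its dual show that the scheme is realized at $(r,R)$. Hence (b) implies (c). Clearly (c) implies (a), and (d) implies (b).

Assume (a), and let $(r,R)\in U_0\times W_0$. If $L_{lex}(r')$ is solvable, then so is $L_{scal}(r',R)$ by Lemma 1, and Lemma 2 gives $M^\otimes(R)\ne\emptyset$. Symmetrically, $M(r)\ne\emptyset$. So the scheme is realized at $(r,R)$.

The strict inequalities defining $U_0$ and $W_0$ survive small changes of $b_0,c_0$. If one perturbed *lex*-problem is solvable, Lemmas 1 and 2 show that both perturbed feasible sets are nonempty. The scheme is then realized again, which proves (d). ∎

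Number the criteria in order of importance, and let $e_i$ denote unit coordinate vectors. The cone conditions (6) and (8) of [1] then read

$$\begin{aligned}c_s&\in\operatorname{cone}\{-c_{s+1},\dots,-c_k;\ \text{rows of }A;\ -e_1,\dots,-e_n\},&&s=0,\dots,k,\\ b_s&\in\operatorname{cone}\{-b_{s+1},\dots,-b_l;\ \text{columns of }A;\ e_1,\dots,e_m\},&&s=0,\dots,l.\end{aligned}\tag{3}$$

In [1] the unit vectors of the second line are printed with a minus sign. The transformation of the dual into primal form, which is prescribed there, gives the sign above.

**Corollary.** *In the linear case, Scheme 1 is realized at some pair if and only if (3) holds. It is then stably realized throughout $U_0\times W_0$.*

P r o o f. By Farkas' lemma, the first line of (3) says that no $x\ge0$ with $Ax\le0$ has a lexicographically positive vector $[(c_k,x),\dots,(c_0,x)]$. This is necessary for solvability of $L_{lex}(r)$. Conversely, it implies that $x=0$ solves the *lex*-problem with right-hand side $0$. Lemmas 1 and 2 then give $M^\otimes(R)\ne\emptyset$ for $R\in W_0$. The second line is treated symmetrically, and Theorem 1 applies. ∎

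R e m a r k. The condition $Br_0>0$, which is no longer needed, excludes all equality constraints and all constraints whose right-hand side does not depend on $r$.

## 3. NECESSITY OF THE CONDITIONS ON THE FUNCTION

Let $f$ be a proper closed convex function on $\mathbb R^n$. Put $\varphi(x,y)=f(x)$ for $y\le0$ and $\varphi(x,y)=+\infty$ otherwise. The pair becomes

$$\begin{aligned}&\operatorname{lexmax}\{[(c_k,x),\dots,(c_1,x),\,(c_0,x)-f(x)]\mid Ax\le b(r)\},\\ &\operatorname{lexmin}\{[(b_l,u),\dots,(b_1,u),\,(b_0,u)+f^*(c(R)-A^\top u)]\mid u\ge0\},\end{aligned}\tag{4}$$

where feasibility includes finiteness of the last criterion.

Some restriction on $f$ is needed. Take $f(x)=|x|^2/2$ on $\mathbb R^2$, the identity matrix $A$, $b_1=c_1=(1,1)^\top$, $b_0=(0,1)^\top$ and $c_0=0$. For all $r,R$ the *lex*-solutions are $x=(r,r+1)^\top$ and $u=0$. The equality $p=d$ would require $R=r=r+1$, so the scheme is never realized.

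**Theorem 2.** *For a proper closed convex function $f$ on $\mathbb R^n$ the following are equivalent:*

*(i) $f\in\mathcal E$;*

*(ii) for all $m,k,l$ and all $A,B,C,b_0,c_0$ such that each problem in (4) is solvable for some nonnegative value of its parameter, Scheme 1 is stably realized at some $(r,R)$;*

*(iii) statement (ii) holds for $k=l=1$.*

Theorem 1 shows that (i) implies (ii), and (ii) contains (iii). For the remaining implication we use a family of problems on which $f$ and $f^*$ play the same role.

Let $\mathbb R^n=S\oplus\langle a\rangle\oplus T$ be an orthogonal decomposition, where $\langle a\rangle$ is the line spanned by a unit vector $a$. For $x^0,w^0\in\mathbb R^n$ and $r,R\in\mathbb R$, the *test pair* is

$$P:\ \operatorname{lexmax}\{[(a,x),\,(w^0,x)-f(x)]\mid x\in\operatorname{dom}f,\ x-x^0\in S+\langle a\rangle,\ (a,x-x^0)\le r\},$$
$$Q:\ \operatorname{lexmax}\{[(a,w),\,(x^0,w)-f^*(w)]\mid w\in\operatorname{dom}f^*,\ w-w^0\in T+\langle a\rangle,\ (a,w-w^0)\le R\}.$$

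This is an instance of (4). Let the rows of $A$ be $a$ and $\pm t_j$, where the $t_j$ form a basis of $T$. Put $b_0=Ax^0$, $b_1=Aa$, $c_0=w^0$ and $c_1=a$. The primal problem is then $P$. The substitution $w=w^0+Ra-A^\top u$ maps the dual feasible set onto that of $Q$, and it turns the dual criteria into those of $Q$, up to sign and additive constants.

The scalarized problems maximize $(w^0+Ra,x)-f(x)$ and $(x^0+ra,w)-f^*(w)$ over the same feasible sets, and

$$d-p=\big[f(x)+f^*(w)-(w,x)\big]+\big[r-(a,x-x^0)\big]\big[R-(a,w-w^0)\big].$$

So realization of the scheme is invariant under the exchange of $(f,S,x^0,r)$ with $(f^*,T,w^0,R)$. It implies $w\in\partial f(x)$ for all solutions $x$ of $P$ and $w$ of $Q$.

If $w^0\in\partial f(x^0)$, then $x^0$ solves $P$ and $w^0$ solves $Q$ at $r=R=0$. A change of $r$ or $R$ has the same effect on the scheme as a shift of $x^0$ or $w^0$ along $a$. Therefore (iii) implies the following property.

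**(T)** *For every decomposition and every $w^0\in\partial f(x^0)$, there are $r,R$ and $\varepsilon>0$ such that the scheme is realized for the test pair. It remains realized when each of $x^0,w^0,r,R$ is changed by less than $\varepsilon$, provided that $P$ or $Q$ remains solvable.*

Property (T) holds for $f$ if and only if it holds for $f^*$. It also applies when $w^0\in\partial f(x^0)+T$, since a shift of $w^0$ along $T$ changes the objectives only by constants. **Lemmas 3–5 assume (T).** Put

$$\tau=\sup\{(a,x-x^0)\mid x\in\operatorname{dom}f,\ x-x^0\in S+\langle a\rangle\},$$
$$\tau^*=\sup\{(a,w-w^0)\mid w\in\operatorname{dom}f^*,\ w-w^0\in T+\langle a\rangle\}.$$

**Lemma 3.** *The parameters in (T) satisfy $r\ge\tau$ or $R\ge\tau^*$.*

P r o o f. Otherwise choose $r'\in(r,\tau)$ and $R'\in(R,\tau^*)$ within $\varepsilon$ of $r$ and $R$. The scheme is realized at $(r',R)$, because $Q$ is unchanged. It is realized at $(r,R')$, because $P$ is unchanged. Let $(x,w)$ and $(x',w')$ be the respective solutions.

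The domains are convex and the first criteria are maximized, so all four inequality constraints are active. Since $S\perp T$,

$$(x-x',w-w')=(r'-r)(R-R')<0.$$

This contradicts the monotonicity of $\partial f$. ∎

For an affine subspace $H$ meeting $\operatorname{dom}f$, let $f_H$ equal $f$ on $H$ and $+\infty$ elsewhere. Let $T_H$ be the orthogonal complement of $H-H$. Call $H$ *regular* if $\partial f_H(x)=\partial f(x)+T_H$ for all $x\in H$. The space $\mathbb R^n$ is regular. Write $f_H^*$ for $(f_H)^*$. Both $\operatorname{dom}f_H^*$ and the map $\partial f_H^*$ are invariant under translations by $T_H$.

**Lemma 4.** *Let $H$ be regular and $g=f_H$. Then $\operatorname{dom}g^*$ is closed,*

$$\operatorname{dom}g^*=\operatorname{dom}f^*+T_H=\bigcup_{x\in H}\big(\partial f(x)+T_H\big),\tag{5}$$

*and $\partial g^*$ has a bounded selection on every bounded subset of $\operatorname{dom}g^*$.*

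P r o o f. Put $D=\operatorname{dom}g^*$ and $T=T_H$. Regularity and the inequality $g\ge f$ give

$$\operatorname{ri}D\subset\bigcup_{x\in H}\big(\partial f(x)+T\big)\subset\operatorname{dom}f^*+T\subset D.\tag{6}$$

Let $\bar c\in\operatorname{cl}D\setminus\operatorname{ri}D$. Choose $w^0\in\operatorname{ri}D$ with $\bar c-w^0\perp T$, and write $\bar c=w^0+\bar sa$, where $|a|=1$ and $\bar s>0$. By (6), $w^0\in\partial f(x^0)+T$ for some $x^0\in H$. Apply (T) to these data. Note that $x^0+S+\langle a\rangle=H$.

The point $w^0+sa$ lies in $\operatorname{ri}D$ for $0\le s<\bar s$, and outside $D$ for $s>\bar s$. So $\tau^*=\bar s$ by (6). Also $\tau=\infty$, since otherwise $g^*(w^0+sa)$ would be finite for all $s>0$. Lemma 3 gives $R\ge\bar s$. Increasing $R$ slightly, which does not change $P$, and decreasing $\varepsilon$, we may assume $R>\bar s$.

A solution $w$ of $Q$ satisfies $(a,w-w^0)=\bar s$, that is, $w\in\bar c+T$. It belongs to $\partial f(x)$ for a solution $x\in H$ of $P$. As $\bar c$ was arbitrary, (6) shows that $D$ is closed and that (5) holds.

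Now let $c\in\operatorname{ri}D$ be close to $\bar c$, and replace $w^0$ by the nearby point $c'=c-\bar sa$. Let $s'$ be the largest $s\le R$ with $c'+sa\in D$. Then $s'>\bar s$, because $a$ is parallel to $\operatorname{aff}D$. By (5), there are $z\in H$ and $w\in\partial f(z)$ with $w\in c'+s'a+T$. For $t\in T$,

$$f^*(w+t)\ge f^*(w)+(z,t)=f^*(w)+(x^0,t).$$

Hence $w$ solves the perturbed problem $Q$, and the scheme is realized for the perturbed pair. A solution $x'$ of the perturbed $P$ therefore satisfies

$$x'\in\partial g^*\big(c+(s'-\bar s)a\big),\qquad (a,x')\le(a,x^0)+r.$$

By monotonicity, $(a,x)\le(a,x^0)+r$ for every $x\in\partial g^*(c)$.

Let $E$ be the subspace parallel to $\operatorname{aff}D$. Projecting a subgradient onto $E$, we obtain $x\in\partial g^*(c)\cap E$. For $e\in E$,

$$(e,x)\le g^*(c'+e)-g^*(c)+\bar s\,(a,x).$$

The function $g^*$ is bounded above near $w^0$ in $\operatorname{aff}D$, and bounded below near $\bar c$. So the right side is bounded above, uniformly for all small $e\in E$ and all $c\in\operatorname{ri}D$ near $\bar c$. This bounds $|x|$. Since the graph of $\partial g^*$ is closed, subgradients with the same bound exist at all points of $D$ near $\bar c$.

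Near a point of $\operatorname{ri}D$ a bounded selection exists for every convex function. A compactness argument finishes the proof. ∎

Applying Lemma 4 to $f^*$ with $H=\mathbb R^n$, we obtain:

$$\operatorname{dom}f\text{ is closed, and }\partial f\text{ has a bounded selection on each bounded subset of }\operatorname{dom}f.\tag{7}$$

In particular, $f$ is Lipschitz on bounded subsets of its domain.

**Lemma 5.** *Let $H$ be regular, let $g=f_H$, and let $a\perp T_H$ be a unit recession direction of $\operatorname{dom}g^*$. Then $(a,\cdot)$ attains its maximum $\sigma_a$ on $\operatorname{dom}g$, and $H_a=\{x\in H\mid(a,x)=\sigma_a\}$ is regular. For every $\rho>0$ there is $K>0$ such that*

$$|x|\le\rho,\quad c\in\partial f_{H_a}(x),\quad t>K(1+|c|)\quad\Longrightarrow\quad x\in\partial g^*(c+ta)\subset H_a.\tag{8}$$

P r o o f. Consider any test pair with this $a$, with $T=T_H$, $x^0\in H$ and $w^0\in\partial f(x^0)$. Such pairs exist by (7). By (5) we have $\tau^*=\infty$, so $r\ge\tau$ by Lemma 3. The feasible set of $P$ is thus all of $\operatorname{dom}g$. Since $P$ is solvable, $\sigma_a$ is attained. Put $F=\operatorname{dom}g\cap H_a$, which is closed and convex.

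We claim that for each $\rho$ there is $\kappa>0$ with

$$\sigma_a-(a,y)\ge\kappa\operatorname{dist}(y,F)\qquad\text{for } y\in\operatorname{dom}g,\ |y|\le\rho+1.\tag{9}$$

This is a bounded form of weak sharpness in the sense of [11]. Suppose that it fails. Then there is a bounded sequence $y_\nu\in\operatorname{dom}g\setminus F$, with projections $z_\nu$ onto $F$, such that the vectors $n_\nu=(y_\nu-z_\nu)/|y_\nu-z_\nu|$ satisfy $(a,n_\nu)\to0$.

By (7), there are uniformly bounded subgradients of $f$ at the points $z_\nu+sn_\nu$ of the segments $[z_\nu,y_\nu]$. Taking cluster points as $s\downarrow0$ gives a bounded sequence $w_\nu\in\partial f(z_\nu)$ with $(w_\nu,n_\nu)\ge f'(z_\nu;n_\nu)$. Pass to a subsequence with $(z_\nu,w_\nu)\to(x^0,w^0)$. Then $x^0\in H$ and $w^0\in\partial f(x^0)$. Take $r,R,\varepsilon$ from (T) for this point.

For large $\nu$, replace $w^0$ by $w_\nu+\frac\varepsilon2n_\nu$. The point $z_\nu$ maximizes both $(w_\nu,\cdot)-f$ and $(n_\nu,\cdot)$ on $F$, so it solves the perturbed $P$. By (T), it also solves the scalarized problem, whose feasible set is $\operatorname{dom}g$. Differentiating in the feasible direction $n_\nu$ gives

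$$\big(w_\nu+\tfrac\varepsilon2n_\nu+Ra,\ n_\nu\big)\le f'(z_\nu;n_\nu)\le(w_\nu,n_\nu).$$

Thus $\varepsilon/2+R(a,n_\nu)\le0$, which is false for large $\nu$. This proves (9).

Let $\Lambda$ be a Lipschitz constant of $f$ on $\{y\in\operatorname{dom}f\mid|y|\le\rho+1\}$, and put $K=(1+\Lambda)/\kappa$. Take $x,c,t$ as in (8), and let $h=(c+ta,\cdot)-f$. The point $x$ maximizes $h$ on $F$. If $y\in\operatorname{dom}g$ and $|y-x|\le1$, then the projection $z$ of $y$ onto $F$ also satisfies $|z-x|\le1$. By (9),

$$h(y)\le h(z)-(t\kappa-\Lambda-|c|)\,|y-z|\le h(x),$$

and the last inequality is strict unless $y\in F$. So $x$ is a local, hence global, maximizer of $h$ on $\operatorname{dom}g$, and all maximizers near $x$ lie in $H_a$. The set of maximizers is $\partial g^*(c+ta)$. It is convex, so all of it lies in $H_a$. This proves (8).

Finally, (8) gives $c+ta\in\partial g(x)=\partial f(x)+T_H$, whence $c\in\partial f(x)+T_{H_a}$. The opposite inclusion in the definition of regularity always holds, so $H_a$ is regular. ∎

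P r o o f of Theorem 2. Assume (iii), and hence (T). We show by induction on $\dim H$ that, for every regular $H$ and $g=f_H$,

$$\operatorname{dom}g\text{ is polyhedral, and }\partial g^*\text{ has a bounded selection on all of }\operatorname{dom}g^*.\tag{10}$$

This is clear if $H$ is a point. Otherwise put $D_0=\operatorname{dom}g^*\cap T_H^\perp$. This set is nonempty, closed and convex. Let $Z$ be the compact, possibly empty, set of its unit recession directions. For $a\in Z$ the subspace $H_a$ is regular and has smaller dimension. So $\partial f_{H_a}^*$ has a selection bounded by some $\rho_a>0$. Let $K_a$ be the corresponding constant in (8).

Suppose that $w\in D_0$ satisfies

$$|w|>2K_a,\qquad \big|\,w/|w|-a\,\big|<1/(2K_a).\tag{11}$$

Put $t=|w|$ and $c=w-ta$, so that $t>K_a(1+|c|)$. Since $f_{H_a}\ge g$ and $a\in T_{H_a}$, we have $c\in\operatorname{dom}f_{H_a}^*$. By (8), the set $\partial g^*(w)$ lies in $H_a$ and contains a point of norm at most $\rho_a$.

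Finitely many open balls with centres $a_1,\dots,a_N\in Z$ and radii $1/(2K_{a_i})$ cover $Z$. As $|w|\to\infty$ in $D_0$, all cluster points of $w/|w|$ lie in $Z$. Hence every $w\in D_0$ of sufficiently large norm satisfies (11) for some $a_i$. Lemma 4 covers the remaining bounded part of $D_0$. Invariance under $T_H$ now gives the second assertion of (10).

Suppose that $\operatorname{dom}g$ has empty interior in $H$. Then $(a,\cdot)$ is constant on $\operatorname{dom}g$ for some unit vector $a\perp T_H$. This vector lies in $Z$, and $\operatorname{dom}g=\operatorname{dom}f_{H_a}$ is polyhedral by induction.

Suppose instead that the interior is nonempty, and let $x$ be a boundary point of $\operatorname{dom}g$ in $H$. By (7), the set $\partial g(x)\cap T_H^\perp$ is nonempty. It is unbounded, since positive multiples of an outer normal can be added to its elements. So $x\in\partial g^*(w)$ for arbitrarily large $w\in D_0$, and $x$ lies in some $H_{a_i}$. It follows that

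$$\operatorname{dom}g=\{x\in H\mid(a_i,x)\le\sigma_{a_i},\ i=1,\dots,N\}.$$

Indeed, suppose that a point of the right side lies outside the closed set $\operatorname{dom}g$. The segment joining it to an interior point then contains a boundary point at which all $N$ inequalities are strict, which is impossible. This proves (10).

For $H=\mathbb R^n$, statement (10) shows that $\operatorname{dom}f$ is polyhedral and that $f^*$ is Lipschitz on its domain. Since $f^*$ also has property (T), the same holds with $f$ and $f^*$ exchanged. Thus $f\in\mathcal E$. ∎

R e m a r k. The indicator function of a nonempty closed convex set belongs to $\mathcal E$ exactly when the set is polyhedral. So if the orthant $x\ge0$ of [1] is replaced by any nonpolyhedral closed convex cone, stable duality fails for some data with only two criteria on each side.

## 4. APPLICATIONS TO THE CHOICE OF WEIGHTS

Let $\Omega$ be the set of all $(r,R)$ at which Scheme 1 is realized. Each of the two equalities of solution sets couples $r$ with $R$. When both are imposed, the coupling essentially disappears.

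In the linear case, for $I\subset\{1,\dots,n\}$ and $J\subset\{1,\dots,m\}$, put

$$U_{IJ}=\{r\mid\exists x\in M(r):\ \operatorname{supp}x=I,\ \operatorname{supp}(b(r)-Ax)=J^c\},$$
$$W_{IJ}=\{R\mid\exists u\in M^\otimes(R):\ \operatorname{supp}u=J,\ \operatorname{supp}(A^\top u-c(R))=I^c\}.$$

Such sets are familiar from sensitivity analysis by optimal partitions; see [13]. The Goldman–Tucker theorem [12] states that a solvable pair of linear programs has strictly complementary solutions. So every $(r,R)$ with both feasible sets nonempty lies in some $U_{IJ}\times W_{IJ}$, and then

$$\operatorname{Arg}L_{scal}(r,R)=\{x\in M(r)\mid x_i=0\ (i\notin I),\ (Ax-b(r))_j=0\ (j\in J)\}.\tag{12}$$

Given $r$, the set (12) determines $(I,J)$: the set $I$ lists the variables not identically zero on it, and $J$ lists the constraints active on all of it. The same holds for the dual solution set, given $R$. We call $(I,J)$ the *partition* of $(r,R)$.

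**Theorem 3.** *Let $\varphi\in\mathcal E$ and $\Omega\ne\emptyset$.*

*(a) There are open convex sets $U\supset U_0$ and $W\supset W_0$ such that $\operatorname{int}\Omega=U\times W$ and $\Omega\setminus(U\times W)$ has Lebesgue measure zero.*

*(b) There is a matrix $(\gamma_{ij})$, $0\le i\le k$, $0\le j\le l$, with the following property, where $r_0=R_0=1$. For $(r,R)\in U\times W$, criterion $i$ of $L_{lex}(r)$ has optimal value $\sum_j\gamma_{ij}r_j$, and criterion $j$ of $L_{lex}^\otimes(R)$ has optimal value $\sum_i\gamma_{ij}R_i$.*

*(c) In the linear case $\Omega=U\times W$. The factors are the open polyhedra $U_{IJ}$ and $W_{IJ}$, where $(I,J)$ is the partition of any pair in $U_0\times W_0$.*

P r o o f. Let $\Pi$ and $\Pi^\otimes$ be the polyhedra of those $r$ and $R$ for which $M(r)$ and $M^\otimes(R)$ are nonempty. By Theorem 1, $U_0\times W_0\subset\Omega\subset\Pi\times\Pi^\otimes$. On the last set, both scalar problems are solvable and have a common value $V(r,R)$. The function $V$ is concave in $r$ and convex in $R$. It is continuous by (2) and its dual.

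For $r\in\Pi$, Lemma 1 shows that $L_{lex}(r)$ has a solution $x$. The affine function $\ell_r=p(x;r,\cdot)$ agrees with $V(r,\cdot)$ on $W_0$. It is therefore independent of $x$ and continuous in $r$. Define $\ell^R=d(u;\cdot,R)$ symmetrically. Then $\Omega$ is contained in the closed set

$$\Omega'=\{(r,R)\in\Pi\times\Pi^\otimes\mid V(r,R)=\ell_r(R)=\ell^R(r)\}.$$

Call a set *thick* if it contains an interior point of its convex hull. A concave function that agrees with an affine function on a thick set is majorized by it. Indeed, their difference is nonnegative on the convex hull and vanishes at an interior point. Hence it vanishes on the hull and is nonpositive everywhere.

Let $X\times Y\subset\Omega'$, with $X$ and $Y$ thick. Interpolation on affine bases contained in $X$ and $Y$ shows that $V$ agrees on $X\times Y$ with a function $\Phi_{XY}(r,R)$ that is affine in each argument. Let $\Phi$ be the function obtained in this way from $U_0\times W_0$.

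For $r\in X$, the affine functions $\ell_r$ and $\Phi_{XY}(r,\cdot)$ agree on $Y$, hence everywhere. Thus $V=\Phi_{XY}$ on $X\times W_0$. Concavity in $r$, and the symmetric argument in $R$, give

$$V\le\Phi_{XY}\ \text{ on }\Pi\times W_0,\qquad V\ge\Phi_{XY}\ \text{ on }U_0\times\Pi^\otimes.\tag{13}$$

Both inequalities hold on $U_0\times W_0$, so $\Phi_{XY}=\Phi$. Consequently,

$$X\subset U_1:=\{r\in\Pi\mid\ell_r=\Phi(r,\cdot)\},\qquad Y\subset W_1:=\{R\in\Pi^\otimes\mid\ell^R=\Phi(\cdot,R)\}.\tag{14}$$

By (13), $U_1$ consists of those $r\in\Pi$ with $V(r,R)\ge\Phi(r,R)$ for all $R\in W_0$. So it is closed and convex, and the same holds for $W_1$. Put $U=\operatorname{int}U_1\supset U_0$ and $W=\operatorname{int}W_1\supset W_0$.

Let $(r,R)\in U\times W$. Solutions of the two *lex*-problems satisfy $p=\Phi=d$. Hence they solve the scalar problems, and $V=\Phi$ on $U\times W$. Conversely, let $x$ solve $L_{scal}(r,R)$. The affine function $p(x;r,\cdot)-\Phi(r,\cdot)$ is nonpositive on the open set $W$ and vanishes at $R$, so it is zero. Therefore $x$ solves $L_{scal}(r,R')$ for $R'\in W_0$, and by Lemma 1 it solves $L_{lex}(r)$. The dual argument is the same. Thus $U\times W\subset\Omega$, and the coefficients of $\Phi$ give (b).

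By the Lebesgue density theorem, a set of positive measure contains a translate of a sufficiently small dilate of any given finite set. If the Borel set $\Omega'\setminus(U_1\times W_1)$ had positive measure, it would therefore contain a product of two finite thick sets, contrary to (14). Boundaries of convex sets are null, so $\Omega\setminus(U\times W)$ is null. It follows that $\operatorname{int}\Omega\subset\operatorname{int}\operatorname{cl}(U\times W)=U\times W$. This proves (a).

For (c), fix $(\bar r,\bar R)\in U_0\times W_0$ with partition $(I,J)$. Let $(r,R)\in\Omega$ have partition $(I',J')$. By Lemma 1,

$$\operatorname{Arg}L_{scal}(r,\bar R)=\operatorname{Arg}L_{lex}(r)=\operatorname{Arg}L_{scal}(r,R).$$

So $(r,\bar R)$ also has partition $(I',J')$, and $\bar R\in W_{I'J'}$. Symmetrically, $\bar r\in U_{I'J'}$. Uniqueness of the partition gives $(I',J')=(I,J)$.

Conversely, let $(r,R)\in U_{IJ}\times W_{IJ}$. Then $(r,R)$ and $(r,\bar R)$ have the same partition. By (12) and Lemma 1, $\operatorname{Arg}L_{scal}(r,R)=\operatorname{Arg}L_{lex}(r)$. The dual equality follows in the same way. Hence $\Omega=U_{IJ}\times W_{IJ}$. Each factor is a projection of a relatively open polyhedron and contains a nonempty open set, so it is an open polyhedron. ∎

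R e m a r k. For rational linear data we may take $\lambda=0$, and Cramer's rule gives a value of $\theta$ of polynomial bit length, as in [4]. Linear programming then decides in polynomial time whether $\Omega\ne\emptyset$, and finds $(I,J)$. By (c), the infimum of any linear function of the weights over $\Omega$ is the value of one further linear program.

R e m a r k. In the nonlinear case $\Omega$ need not be open. In (4) take $f(x)=x^2/2$ on $[0,1]$, $A=0$, $b_0=c_0=0$ and $b_1=c_1=1$. Then $\Omega=(0,\infty)\times[1,\infty)$.

## 5. CONCLUSIONS

When all criteria but the last are linear, Eremin's scheme extends stably, for all linear data, to exactly those proper closed convex functions which, together with their conjugates, are Lipschitz on polyhedral domains. Within this class, separate solvability of the two problems is the only condition needed. Up to a null set, the primal and dual weights can be chosen independently of each other. Theorem 2 concerns stable realization: we have not characterized the functions for which some pair of weights, possibly an unstable one, always exists.
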